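# Nonlinear Denoisers on Arbitrary Data: Test Error, Training Dynamics and Double Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Precise formulas for the test error of a learned denoiser are of two kinds. Those that hold for a given dataset need a linear model and low-rank data. Those that allow a nonlinear model need data drawn from a Gaussian-like distribution. Both take the number of data points at most proportional to the dimension $d$. We remove these restrictions together. The clean data are arbitrary bounded vectors, the denoiser is a trained readout of any Lipschitz feature map of finite or infinite width, and the noise only has to satisfy a Poincaré inequality.

In this setting we prove an explicit, instance-specific formula for the test error of ridge regression. At a fixed ridge its accuracy is $d^{-1/2}$, up to logarithms and a computable measure of distribution shift, and it remains informative for as many as $\exp(d^c)$ samples. We extend it to minimum-norm interpolation and to gradient flow. The formula shows that finitely many noise draws act like the noise-averaged loss, with different weights on the bias and the variance at each data point. For random Fourier features and at least two draws per point, it places the double descent peak at width equal to the number of noisy samples, on every dataset.

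## 1 Introduction

A denoiser is trained by corrupting clean examples and regressing on the result. The person who trains it chooses the noise and knows its law exactly, but knows almost nothing about the law of the clean data. A theory of denoising should therefore draw its randomness from the noise and take the dataset as given.

Kausik, Srivastava and Sonthalia [13] pursued this program for linear maps. They computed the test error of the minimum-norm denoiser without assuming that the data are independent or identically distributed. They also named three limitations: the data must have exactly low rank, their norm must grow slowly in the overparametrized regime, and the model is linear. The last is the most serious, since the denoisers used in practice, including those in diffusion models, are nonlinear.

We study the nonlinear problem. Let $x_1,\dots,x_N\in\mathbb R^d$ be fixed, with repetitions allowed, and let $a_1,\dots,a_N$ be independent noise vectors. A feature map $\phi$ gives $z_i=\phi(x_i+a_i)\in\mathbb R^p$. The target $y_i\in\mathbb R^k$ may be the clean point, a label, or the noise. The estimator and its error on a test pair $(z_*,y_*)$ are

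$$
W_\lambda=\arg\min_W\ \sum_{i=1}^N|y_i-Wz_i|^2+\lambda\|W\|_F^2,
\qquad
\mathcal R(W)=\mathbb E_*|y_*-Wz_*|^2 .
$$

> **Q.1.** Is there a formula for the test error that holds (a) for nonlinear models on any dataset, (b) outside the proportional regime and under distribution shift, and (c) for interpolation and gradient training as well as for ridge regression?
>
> **Q.2.** What does it say about regularization by noise, double descent and overfitting?

**Contributions.**

- **Q.1 (a), (b) (Any Data, Any Width).** Theorem 1 gives the test error in terms of the first two moments of each noisy sample. Its error bound does not involve the width and is polylogarithmic in $N$.
- **Q.1 (c) (Interpolation and Gradient Flow).** Theorem 2 covers minimum-norm interpolation, and Theorem 3 covers gradient flow.
- **Q.2 (Regularization and Double Descent).** We identify the regularizer created by finitely many noise draws. Theorem 4 gives the location and order of the double descent peak.

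**Paper Structure.** Section 2 states the assumptions, Section 3 the main results, and Section 4 their consequences. The proofs are in Appendix A.

**Denoising.** Sonthalia and Nadakuditi [20] treated linear denoisers on rank-one data, and [13] treated fixed rank. Ghane, Akhtiamov and Hassibi [10] treated full-rank Gaussian data. Cui and Zdeborová [5] used the replica method for narrow autoencoders on Gaussian mixtures. Bishop [2] showed that averaging the loss over the noise amounts to a penalty. *We determine what replaces this penalty when the noise is only sampled.*

**Diffusion Models.** George, Veiga and Macris [9] computed random feature learning curves for Gaussian data with one or infinitely many noise draws per point. Urfin et al. [22] used the Gaussian equivalence principle to cover $m$ draws on each of $n$ points, and found a peak at $p=nm$. Training dynamics with exactly averaged noise were studied by Bonnaire et al. [3] and by Latourelle-Vigeant et al. [14], who allow data satisfying a log-Sobolev inequality. Morisset, Durmus and Hardy [18] treat general data augmentation. These works use random data with $n\asymp d$. *We need neither a data distribution nor that scaling.*

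**Random Matrix Theory.** Our equations (1) are of the information-plus-noise type [7, 11], whose version with correlated columns is studied in [23]. Concentration of measure was brought to random features by Louart, Liao and Couillet [16]. Louart [15] allows heterogeneous columns, with bounds that grow with the number of distinct large means. Dimension-free risk formulas are known for IID samples under assumptions on the whitened features [4, 17]. *We prove a dimension-free formula in which every sample may have its own large mean and its own covariance.*

**Limitations.** The features are fixed and shared by all outputs, so feature learning is not covered. Discrete noise, such as masking, is excluded. Our bound has an additive term, so it does not supersede [13] when the test error is very small and the shift is large. We have not optimized exponents, and we report no experiments.

## 2 Problem Setup and Notation

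We allow $p=\infty$, meaning a separable Hilbert space. The symbol $\|\cdot\|$ is the operator norm, and $c,C$ are positive universal constants. The matrices $Z$ and $Y$ have columns $z_i$ and $y_i$. Put

$$\mu_i=\mathbb Ez_i,\qquad C_i=\operatorname{Cov}(z_i),\qquad \Sigma_{tst}=\mathbb E_*z_*z_*^T .$$

The expectation $\mathbb E$ is over the training noise only.

**Assumptions about the data and features.** We need only a choice of scale.

**Assumption 1.** Each $z_i$ and each $y_i$ is a 1-Lipschitz function of $a_i$, with $\mathbb E|z_i|^2\le1$ and $\mathbb E|y_i|^2\le1$. These functions may depend on $i$. The test pair has any fixed law with finite second moments.

**Assumptions about the training noise.**

**Assumption 2.** The $a_i$ are independent. For some $\kappa\in(0,1]$ and all locally Lipschitz $f$, they satisfy $\operatorname{Var}f(a_i)\le\kappa\,\mathbb E|\nabla f(a_i)|^2$.

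Noise with law $\mathcal N(0,\eta^2I/d)$ has $\kappa=\eta^2/d$. Independent uniform or Laplace coordinates of variance $O(1/d)$ also give $\kappa=O(1/d)$.

**Comparison with assumptions in prior work.** We assume nothing about rank, conditioning or kernel eigenfunctions. The signal may have the same norm as the noise, which is the case left unresolved in the overparametrized regime of [13]. We bound the norm of each data point, whereas [13] bounds the average. Assumption 2 replaces their rotational invariance and Marchenko–Pastur assumptions.

**Terminology.** One number measures the difficulty of the test problem.

**Definition 1.** Let $W^*$ minimize $\sum_i\mathbb E|y_i-Wz_i|^2+\|W\|_F^2$, and set

$$
H^*=I+\sum_i\mathbb Ez_iz_i^T,\qquad B^*=(H^*)^{-1/2}\Sigma_{tst}(H^*)^{-1/2},
$$
$$
F^*=W^*W^{*T}+\sum_i\mathbb E(y_i-W^*z_i)(y_i-W^*z_i)^T .
$$

The *shift coefficient* is

$$\rho=\min\big\{(1+\operatorname{Tr}F^*)\,\|B^*\|,\ \ (1+\|F^*\|)\operatorname{Tr}B^*\big\}.$$

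### 2.1 Models Captured

After rescaling by constants, Assumption 1 covers the following models on bounded data.

**Linear denoising and errors in variables.** Take $\phi(u)=u$ and $y_i=\beta^Tx_i$, with data of any rank.

**Networks and kernels.** The map $\phi$ may be a Lipschitz network of any depth with frozen weights, random or pretrained. It may also be the feature map of a smooth kernel, such as the Gaussian kernel.

**Denoising score matching.** Repeat each of $n$ points $m$ times, so that $N=nm$, and take $y_i=a_i$. Different samples may have different noise levels, and $\phi$ may receive the level as an input.

**Mixture classification.** Let the $x_i$ be cluster centers and the $y_i$ labels. The number of clusters is unrestricted.

## 3 Theoretical Results

The prediction has three ingredients. First, each sample receives two positive weights $\omega_i$ and $g_i$, determined by

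$$
\begin{gathered}
\bar Q=\Big(\lambda I+\sum_i\big(\omega_i\mu_i\mu_i^T+g_iC_i\big)\Big)^{-1},\\
\omega_i=\frac1{1+\operatorname{Tr}C_i\bar Q},\qquad h_i=\omega_i\,\mu_i^T\bar Q\mu_i,\qquad g_i=\omega_i(1-h_i).
\end{gathered}\tag{1}
$$

Second, let $b_i(W)=|\mathbb E(y_i-Wz_i)|^2$ and $v_i(W)=\mathbb E|y_i-Wz_i|^2-b_i(W)$ be the squared bias and the variance of the $i$th residual. The *effective denoiser* is

$$
\bar W=\arg\min_W\ \sum_i\big(\omega_i\,b_i(W)+g_i\,v_i(W)\big)+\lambda\|W\|_F^2. \tag{2}
$$

Third, the fluctuation around $\bar W$ is described by a linear system in $2N$ numbers $\alpha_i,\gamma_i$:

$$
\begin{aligned}
V&=\bar Q\Big(\sum_i\big(\alpha_i\mu_i\mu_i^T+\gamma_iC_i\big)\Big)\bar Q,\\
\alpha_i&=\omega_i^2\big(v_i(\bar W)+\operatorname{Tr}C_iV\big),\\
\gamma_i&=(1-2h_i)\,\alpha_i+\omega_i^2\big(b_i(\bar W)+\mu_i^TV\mu_i\big).
\end{aligned}\tag{3}
$$

Fix $\delta\in(0,1)$ and write $L=\log(eN/(\kappa\delta))$.

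**Theorem 1 (Test Error).** *Let Assumptions 1 and 2 hold and let $\lambda\in(0,1]$. System (1) has a unique positive solution. System (3) has a unique solution, and $\alpha_i,\gamma_i\ge0$. Define*

$$\bar{\mathcal R}_\lambda=\mathcal R(\bar W)+\operatorname{Tr}(\Sigma_{tst}V).$$

*There is a universal $C$ such that, if $\varepsilon:=\sqrt\kappa\,(2L/\lambda)^C\le1$, then with probability at least $1-\delta$,*

$$\big|\mathcal R(W_\lambda)-\bar{\mathcal R}_\lambda\big|\le\varepsilon\,(\bar{\mathcal R}_\lambda+\rho).$$

A larger ridge reduces to $\lambda=1$ by rescaling the features.

*Proof Sketch.* The logarithm of every quadratic form of $(\lambda I+ZZ^T)^{-1}$ is Lipschitz in $Z$, with a constant independent of $N$ and $p$. Combined with leave-one-out identities, this gives relative approximations of the resolvent and of the optimal training objective. The test error is a derivative of each. For the objective, we add the test set as extra samples with a small weight. For the resolvent, we add the targets as extra features with a small weight. These two routes give the two terms in $\rho$. Analyticity in the small weight lets us differentiate the approximations.

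**Comments on Expression.** The prediction involves only the mean and covariance of each noisy sample. Thus Gaussian equivalence holds conditionally on the clean data, however non-Gaussian those data are. When the samples are centered and identically distributed, $h_i=0$ and the prediction reduces to the risk formula of [4, 17].

**Out-of-Distribution Generalization.** The shift coefficient is small in the three standard test problems.

**Proposition 1 (Size of the Shift Coefficient).**

1. *(Fresh noise.) If the test pair is a uniformly chosen training sample with new noise, then $\rho\le(1+\operatorname{Tr}F^*)/N\le2$.*
2. *(Fresh data.) Let $n$ clean points be drawn IID from any distribution, each receiving $m$ IID noise draws. If the test pair is generated in the same way, then $\rho\le CmL$ with probability at least $1-\delta$ over the clean points.*
3. *(Arbitrary shift.) Let the noise be centered, and let the test pair be arbitrary with $\mathbb E_*|z_*|^2\le1$. If $y_i=a_i$, then $\rho\le1+N\kappa$. If $y_i=\beta^Tx_i$ with $\|\beta\|\le1$, and the model has a skip connection $W_0\phi(u)=u$, then $\rho\le1+\|W_0\|^2+N\kappa$.*

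Suppose $\kappa\asymp1/d$ and $\lambda\ge d^{-c}$. Then $\varepsilon(1+\rho)\to0$ in case 1 for $N\le\exp(d^c)$, in case 2 for $n\le\exp(d^c)$ and $m\le d^{0.49}$, and in case 3 for $N\le d^{1.49}$.

Some dependence on $\rho$ is necessary. Take $p=k=1$, $z_i\sim\mathcal N(0,1/d)$, $y_i=1$, $N=d$ and $\lambda=1$. Then $W_\lambda$ converges in law to $\mathcal N(0,1/4)$, so the error at $(z_*,y_*)=(1,0)$ does not concentrate. Here $\rho\asymp d$.

**Interpolation.** The estimator of [13] is $W_{opt}=YZ^\dagger$. Let $\sigma$ be the smallest nonzero singular value of $Z$, which can be read off the training set.

**Theorem 2 (Minimum-Norm Denoisers).** *In the setting of Theorem 1, with probability at least $1-\delta$,*

$$
\Big|\sqrt{\mathcal R(W_{opt})}-\sqrt{\bar{\mathcal R}_\lambda}\Big|
\le\sqrt{\varepsilon(\bar{\mathcal R}_\lambda+\rho)}+\frac{(2L)^C\lambda\sqrt\rho}{\min(1,\sigma)^3}.
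$$

*If each $C_i$ has trace at least $\vartheta$ outside its top $j_0\ge2N$ eigendirections, then also $\sigma^2\ge\vartheta-(2L)^C(\sqrt\kappa+\sqrt{N/j_0})$.*

For the Gaussian kernel with noise $\mathcal N(0,\eta^2I/d)$, the last condition holds with constant $\vartheta>0$ for every polynomial $j_0$ and every dataset (Appendix A.9). Taking $\lambda=d^{-c}$ then determines the error of the interpolating denoiser at every polynomial sample size.

**Gradient Flow.** Let $W(\tau)$ solve $\dot W=(Y-WZ)Z^T$ with $W(0)=0$. Its error is expressed through a two-ridge version of the formula.

Solve (1) and (2) at ridges $s$ and $s'$, marking the second solution with primes. Put $r_i=y_i-\bar Wz_i$ and $r_i'=y_i-\bar W'z_i$. In (3), replace

- the right-hand factor $\bar Q$ by $\bar Q'$;
- $\omega_i^2$ by $\omega_i\omega_i'$, and $2h_i$ by $h_i+h_i'$;
- $b_i$ by $\langle\mathbb Er_i,\mathbb Er_i'\rangle$, and $v_i$ by $\mathbb E\langle r_i,r_i'\rangle-\langle\mathbb Er_i,\mathbb Er_i'\rangle$.

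The new system has a unique solution $V_{s,s'}$. Set

$$\bar{\mathcal R}_{s,s'}=\mathbb E_*\langle y_*-\bar Wz_*,\,y_*-\bar W'z_*\rangle+\operatorname{Tr}(\Sigma_{tst}V_{s,s'}).$$

**Theorem 3 (Gradient Flow).** *There are universal $c,C>0$ with the following property. Let Assumptions 1 and 2 hold, let $\tau\ge1$, and suppose $\varepsilon':=\kappa^c(2L\tau)^C\le1$. Let $c_l,\nu_l$ be the $O(\log(1/\kappa))$ explicit numbers of Appendix A.7, which depend only on $\kappa$. With probability at least $1-\delta$,*

$$
\Big|\mathcal R(W(\tau))-\sum_{l,l'}c_lc_{l'}\,\bar{\mathcal R}_{\nu_l/\tau,\ \nu_{l'}/\tau}\Big|\le\varepsilon'\,(\bar{\mathcal R}_{1/\tau}+\rho).
$$

The loss is not divided by $N$, so the flow interpolates on the time scale $\sigma^{-2}$. When $\sigma$ is bounded below, Theorem 3 follows training well into interpolation.

## 4 Insights for Noisy-Input Problems

**Noise as a Regularizer.** Averaging the loss over the noise gives (2) with $\omega_i=g_i=1$, and $\sum_iv_i(W)$ is then Bishop's penalty [2]. Sampling the noise has two further effects. The factor $\omega_i$ discounts the whole sample, because the model can fit its residual using that particular noise draw. The factor $1-h_i$ discounts the penalty a second time. Noise therefore regularizes least at the points of highest leverage.

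**Data Augmentation and Memorization.** Suppose a clean point appears $m$ times with IID noise. By uniqueness, its copies share the values $\omega,g,h$. Delete their bias terms from (2), keeping all other weights fixed, and let $\ell=\mu^T(\bar Q^{-1}-m\omega\mu\mu^T)^{-1}\mu$. By the Sherman–Morrison formula, restoring these terms multiplies the mean residual at the point by $1-mh$, where

$$mh=\frac{m\omega\ell}{1+m\omega\ell}\in[0,1).$$

So $mh$ measures how far that point is memorized. For a fully memorized point, $g/\omega$ tends to $1-1/m$. A single noise draw then gives almost no penalty relative to the bias term, while two draws always give at least half the usual ratio.

**Double Descent under Distribution Shift.** Write $\mathcal R_{trn}(W)=\frac1N\sum_i\mathbb E|y_i-Wz_i|^2$ and $\Sigma_{trn}=\frac1N\sum_i\mathbb Ez_iz_i^T$.

**Theorem 4 (The Peak).** *Let each of $n$ clean points receive $m\ge2$ IID noise draws. Suppose that, for some $c_0>0$,*

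$$c_0I\preceq pC_i\preceq I/c_0,\qquad c_0\le p/N\le1/c_0,\qquad n\le(1-c_0)p .$$

*If $c_0I/p\preceq\Sigma_{tst}\preceq\Sigma_{trn}/c_0$, then for all $\lambda\in(0,1]$,*

$$\operatorname{Tr}(\Sigma_{tst}V)\asymp\frac{\mathcal R_{trn}(\bar W)}{|1-p/(nm)|+\sqrt\lambda}.$$

*The lower bound needs only $\Sigma_{tst}\succeq c_0I/p$. If the targets do not depend on the noise, then $\mathcal R_{trn}(\bar W)\asymp\min_W\mathcal R_{trn}(W)$. All implied constants depend only on $c_0$.*

Random Fourier features with $p\asymp d$ and Gaussian noise satisfy the condition on $C_i$ for all datasets simultaneously (Appendix A.9). For these features, the peak that [22] found for Gaussian data is present whatever the data are.

**Overfitting Paradigms.** In [13], overfitting is called benign, tempered or catastrophic according to whether the relative excess error tends to zero, to a positive number, or to infinity. The baseline is the minimizer of the noise-averaged loss.

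In the setting of Theorem 4, take noise-independent targets, test on the training points with fresh noise, and assume $\min\mathcal R_{trn}\ge1/N$. Then $\rho=O(\min\mathcal R_{trn})$, so Theorem 1 has small relative error. As $d\to\infty$ and then $\lambda\to0$, the relative excess error has order $1/|1-p/N|$. It is bounded away from zero and infinity off the threshold, and overfitting is catastrophic at the threshold.

As a consistency check, take $p=d$ and $C_i=\eta^2I/d$, and neglect the means and biases in (1) and (3). As $\lambda\to0$, the ratio $\operatorname{Tr}(\Sigma_{tst}V)/\mathcal R(\bar W)$ becomes $d/(N-d)$ for $d<N$ and $N/(d-N)$ for $d>N$. These are the values in [13].

## 5 Conclusion and Future Work

The training noise alone supplies enough randomness for a precise theory of fixed-feature denoisers. The clean data enter only through the means and covariances of their noisy features and targets. The main open problem is to let the features be trained. It would also be useful to find the optimal dependence on $\rho$, since Theorem 1 covers $\rho$ up to about $\sqrt d$ and concentration can fail at $\rho\asymp d$.

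## A Proofs

### A.1 Conventions and Concentration

To handle two ridges at once, we let each sample have $r\le2$ columns. Thus $Z_i$ is $p\times r$, $Y_i$ is $k\times r$, and both are functions of $a_i$. We consider objectives

$$\mathcal L(W)=\mathcal L_0(W)+\sum_i\|Y_i-WZ_i\|_F^2,$$

where $\mathcal L_0(W)$ is $\operatorname{Tr}(W\Lambda W^T)$ plus a deterministic affine function. Dividing the features by $\sqrt\lambda$ puts all our applications in the following setting, with $K=5/\lambda$:

$$
\Lambda\succeq I,\qquad \mathbb E\|Z_i\|_F^2+\mathbb E\|Y_i\|_F^2\le K-1,\qquad (Z_i,Y_i)\text{ is }\sqrt K\text{-Lipschitz}. \tag{4}
$$

Put $M_i=\mathbb EZ_i$, $\Xi_i=Z_i-M_i$ and $Q=(\Lambda+ZZ^T)^{-1}$. Let $Q_i$ be $Q$ with sample $i$ removed. Through A.4, Definition 1 is read with the penalty $\Lambda$ in place of $I$, and the resulting coefficient is written $\rho_\Lambda$.

The letter $P$ denotes $(2L/\lambda)^{C'}$, where the universal exponent $C'$ may change between occurrences. We write $\varepsilon_0=P\sqrt\kappa$. Taking $C$ large in the theorems makes every $\varepsilon_0$ as small as needed.

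For a random matrix, $\|\cdot\|_j$ is the $L^j$ norm of its Frobenius norm. Set $q=20L$. *With high probability* means outside an event of probability $e^{-10L}$. We use $O(N^2L^2)$ such events, so their total probability is below $\delta$.

The Poincaré inequality passes to product measures and implies exponential concentration [1, Sections 4.3–4.4]. Hence every $\ell$-Lipschitz function $f$ of $(a_1,\dots,a_N)$ satisfies

$$
\mathbb P\big(|f-\mathbb Ef|>u\ell\sqrt\kappa\big)\le Ce^{-cu}. \tag{5}
$$

**Lemma 1.** *The bound $\|X/\mathbb EX-1\|_q\le\varepsilon_0$ holds for $X=\operatorname{Tr}(BQ)$ with any fixed nonzero trace-class $B\succeq0$. It also holds for $X=1+\min\mathcal L$ if $\mathcal L_0(W)\ge\|W\|_F^2$ for all $W$. Moreover, for $A,A'\in\{M_i,\Xi_i,Z_i\}$,*

$$\|A^TQ_iA'-\mathbb E[A^TQ_iA']\|_q\le\varepsilon_0 .$$

*Proof.* If $\log X$ is $P$-Lipschitz, then (5) and $|e^f-1|\le|f|e^{|f|}$ give $\|X/\mathbb EX-1\|_q\le\varepsilon_0$. We check this property in each case.

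Since $\Lambda\succeq I$, the triangle inequality gives

$$\Lambda+Z'Z'^T\preceq(1+\|Z-Z'\|)^2(\Lambda+ZZ^T).$$

Inverting proves the property for $\operatorname{Tr}(BQ)$. If $\mathcal L'$ is built from $(Z',Y')$, then likewise

$$\sqrt{1+\mathcal L'(W)}\le\big(1+\|Y-Y'\|_F+\|Z-Z'\|\big)\sqrt{1+\mathcal L(W)},$$

which proves it for $1+\min\mathcal L$.

Finally, $u\mapsto\sqrt{1+u^TQ_iu}$ is 1-Lipschitz and at least 1. So $\log(1+u^TQ_iu)$ is $P$-Lipschitz when $u$ is a sum or difference of two columns of $M_i,\Xi_i,Z_i$. Since $\mathbb E\,u^TQ_iu\le P$, polarization gives the last claim. ∎

**Lemma 2.** *Let $G_i$ be at most $N$ independent Hilbert–Schmidt operators with $\|G_i\|_q\le R$, and put $S=\sum_i\mathbb EG_iG_i^T$. With high probability,*

$$\tfrac12S-CR^2L\,I\preceq\sum_iG_iG_i^T\preceq2S+CR^2L\,I .$$

*Proof.* We use the following form of matrix Bernstein [21, Theorem 7.7.1]. If $X_i$ are independent, centered and symmetric, with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i^2\preceq D$, then for $u\ge\|D\|^{1/2}+b/3$,

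$$\mathbb P\Big(\big\|\textstyle\sum_iX_i\big\|>u\Big)\le\dfrac{8\operatorname{Tr}D}{\|D\|}\exp\Big(-\dfrac{u^2/2}{\|D\|+bu/3}\Big).$$

It extends to $p=\infty$ by finite-dimensional projection.

Replace $G_i$ by zero when $\|G_i\|_F>eR$. With probability at least $1-Ne^{-q}$ nothing changes, and $S$ changes by at most $NR^2e^{-q/2}\le R^2$ in norm. Let $T=S+C_1R^2L\,I$, and let $X_i$ be the centered version of $T^{-1/2}G_iG_i^TT^{-1/2}$. We may take $b=e^2/(C_1L)$ and $D=b(T^{-1/2}ST^{-1/2}+vv^T)$ for any unit vector $v$. Then $b\le\|D\|\le2b$ and $\operatorname{Tr}D\le b(N+1)$. Take $u=1/2$ and $C_1$ large. ∎

Suppose now that $\mathcal L_0$ has no affine part. Let $W$ minimize $\mathcal L$, and put $F=W\Lambda W^T+(Y-WZ)(Y-WZ)^T$. With high probability,

$$
Q\preceq P\,(H^*)^{-1},\qquad \|F\|\le P(1+\|F^*\|),\qquad \operatorname{Tr}F\le2(1+\operatorname{Tr}F^*). \tag{6}
$$

The first bound is Lemma 2 for $G_i=Z_i$. For the second, completing the square shows that replacing $W$ by $W^*$ increases $F$ in the semidefinite order. We then apply Lemma 2 to $Y_i-W^*Z_i$, using $\|W^*\|^2\le\|F^*\|$. The third follows from $\mathbb E\operatorname{Tr}F\le\operatorname{Tr}F^*$ and Lemma 1.

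### A.2 The Fixed Point

Weights are now tuples $w=(\omega_i,g_i)_{i\le N}$ of positive definite $r\times r$ matrices. We write $w_j$ for any of the $2N$ components and compare tuples componentwise. Define

$$
\mathcal A(w)=\sum_i\big(M_i\omega_iM_i^T+\mathbb E\,\Xi_ig_i\Xi_i^T\big),\qquad H(w)=\Lambda+\mathcal A(w),
$$

and $H_i(w)=H(w)-M_i\omega_iM_i^T$. Let $\Psi(w)_j=(I+S_j(w))^{-1}$, where

$$
S_j(w)=\begin{cases}\mathbb E\,\Xi_i^TH(w)^{-1}\Xi_i&\text{for the component }\omega_i,\\[2pt]
\mathbb E\,\Xi_i^TH(w)^{-1}\Xi_i+M_i^TH_i(w)^{-1}M_i&\text{for the component }g_i.\end{cases}
$$

The Woodbury identity gives

$$
\big(\omega_i^{-1}+M_i^TH_i(w)^{-1}M_i\big)^{-1}=\omega_i-\omega_iM_i^TH(w)^{-1}M_i\omega_i. \tag{7}
$$

So for $r=1$, the equation $w=\Psi(w)$ is system (1). We use Thompson's complete metric, $\operatorname{dist}(w,w')=\min\{\log s: w/s\preceq w'\preceq sw\}$.

**Lemma 3.** *The map $\Psi$ preserves order and contracts $\operatorname{dist}$ by the factor $1-1/K$. Its unique fixed point $\bar w$ satisfies $I/K\preceq\bar w_j\preceq I$, and $\operatorname{dist}(w,\bar w)\le K\operatorname{dist}(w,\Psi(w))$.*

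*Proof.* Each $S_j$ reverses order, and $0\preceq S_j\preceq(K-1)I$. If $w'\preceq sw$ with $s\ge1$, then $S_j(w')\succeq S_j(w)/s$. For $0\le u\le K-1$, the weighted AM–GM inequality gives

$$\frac{1+u/s}{1+u}\ge s^{-u/(1+u)}\ge s^{-(1-1/K)}.$$

Hence $\Psi(w')\preceq s^{1-1/K}\Psi(w)$. The remaining claims follow from Banach's fixed point theorem. ∎

We write $\bar H=H(\bar w)$ and $\bar Q=\bar H^{-1}$.

### A.3 The Resolvent and the Optimal Value

For random $k\times r$ matrices $f,u$, write $\tilde f=f-\mathbb Ef$ and

$$[f,u]_i=\operatorname{Tr}\big(\mathbb Ef\,\omega_i\,\mathbb Eu^T\big)+\mathbb E\operatorname{Tr}\big(\tilde fg_i\tilde u^T\big).$$

The weighted objective is $\mathcal L_w(W)=\mathcal L_0(W)+\sum_i[Y_i-WZ_i,\,Y_i-WZ_i]_i$.

**Lemma 4.** *Under (4), for each fixed trace-class $B\succeq0$, with high probability*

$$\operatorname{Tr}(BQ)=(1\pm\varepsilon_0)\operatorname{Tr}(B\bar Q).$$

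*If $\mathcal L_0(W)\ge\|W\|_F^2$ for all $W$, then with high probability*

$$1+\min\mathcal L=(1\pm\varepsilon_0)(1+\min\mathcal L_{\bar w}).$$

*Proof.* By Lemma 1 it suffices to approximate the expectations. We first use the auxiliary weights $\hat w$ given by

$$\hat\omega_i=(I+\mathbb E\,\Xi_i^TQ_i\Xi_i)^{-1},\qquad \hat g_i=(I+\mathbb EZ_i^TQ_iZ_i)^{-1}.$$

They lie between $I/K$ and $I$. All brackets in this proof use $\hat w$.

*Step 1: one sample.* Let $W$ minimize $\mathcal L$, let $W_i$ be the minimizer without sample $i$, and put $s_i=Y_i-WZ_i$. The normal equations give

$$
W=W_i+s_iZ_i^TQ_i,\qquad Y_i-W_iZ_i=s_i(I+Z_i^TQ_iZ_i). \tag{8}
$$

For a deterministic $U$, set $f_i=Y_i-UZ_i$ and $u_i=Y_i-(\mathbb EW)Z_i$. We claim that

$$
\big|\mathbb E\langle f_i,s_i\rangle-[f_i,u_i]_i\big|\le\varepsilon_0\,\|s_i\|_2\big(\|f_i\|_2+\|f_i\|_4/N\big). \tag{9}
$$

Consider first the mean of $f_i$. Independence gives $\mathbb E[W_i\Xi_i]=0$, so (8) yields $\mathbb Eu_i=\mathbb E[s_i(I+Z_i^TQ_i\Xi_i)]$. The factor in parentheses has mean $\hat\omega_i^{-1}$. By Lemma 1,

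$$\|(\mathbb Eu_i)\hat\omega_i-\mathbb Es_i\|_F\le\varepsilon_0\|s_i\|_2 .$$

Pairing with $\mathbb Ef_i$ accounts for the first term of the bracket.

Next consider $\tilde f_i$. By (8) and Lemma 1, $(Y_i-W_iZ_i)\hat g_i=s_i(I+\eta_i)$ with $\|\eta_i\|_q\le\varepsilon_0$. In $\mathbb E\langle\tilde f_i,(Y_i-W_iZ_i)\hat g_i\rangle$, independence lets us replace $W_i$ by its mean $\mathbb EW-D_i$, where $D_i=\mathbb E[s_iZ_i^TQ_i]$. Therefore

$$
\mathbb E\langle\tilde f_i,s_i\rangle=\mathbb E\operatorname{Tr}(\tilde f_i\hat g_i\tilde u_i^T)+\mathbb E\langle\tilde f_i,D_i\Xi_i\hat g_i\rangle-\mathbb E\langle\tilde f_i,s_i\eta_i\rangle .
$$

The Poincaré inequality for linear functions of $Z_i$ gives

$$\mathbb E\|D_i\Xi_i\|_F^2\le2K\kappa\|D_i\|_F^2\le2K^2\kappa\|s_i\|_2^2,$$

which bounds the middle term. By Hölder's inequality and interpolation, the last term is at most

$$\|s_i\|_2\,\|\eta_i\|_q\,\|\tilde f_i\|_2^{1-4/q}\,\|\tilde f_i\|_4^{4/q}.$$

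Since $N^{4/q}\le e$, the product of the last two factors is at most $e(\|\tilde f_i\|_2+\|\tilde f_i\|_4/N)$. This proves (9).

*Step 2: summation.* Let $\mathcal L(U,W)$ be the symmetric bi-affine form whose diagonal is $\mathcal L$, and similarly for $\mathcal L_{\hat w}$. Such a form equals the minimum value whenever one argument is the minimizer. Choose $U=\arg\min\mathcal L_{\hat w}$. Then

$$\mathbb E\min\mathcal L=\mathbb E\,\mathcal L(U,W),\qquad \min\mathcal L_{\hat w}=\mathcal L_{\hat w}(U,\mathbb EW).$$

The contributions of $\mathcal L_0$ agree. So (9) and Cauchy–Schwarz give

$$
|\mathbb E\min\mathcal L-\min\mathcal L_{\hat w}|\le\varepsilon_0\Big(\sum_i\|s_i\|_2^2\Big)^{1/2}\Big(\sum_i\|f_i\|_2^2+\max_i\|f_i\|_4^2\Big)^{1/2}. \tag{10}
$$

Here $\|f_i\|_2^2\le K[f_i,f_i]_i$. Also $\|f_i\|_4\le P(1+\|U\|_F)$, and the term 1 can be dropped if $Y=0$.

If $\mathcal L_0\ge\|\cdot\|_F^2$, the right side of (10) is at most $\varepsilon_0(\mathbb E\min\mathcal L)^{1/2}(1+\min\mathcal L_{\hat w})^{1/2}$. This proves the second claim with $\hat w$ in place of $\bar w$.

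Now take $k=1$, $Y=0$ and $\mathcal L_0(W)=W\Lambda W^T-2Wb$ for a vector $b$. The two minima are $-b^TQb$ and $-b^TH(\hat w)^{-1}b$. The right side of (10) is at most $\varepsilon_0(b^T\mathbb EQ\,b)^{1/2}(b^TH(\hat w)^{-1}b)^{1/2}$. Since $b$ is arbitrary,

$$
(1-\varepsilon_0)H(\hat w)^{-1}\preceq\mathbb EQ\preceq(1+\varepsilon_0)H(\hat w)^{-1}. \tag{11}
$$

*Step 3: $\hat w$ is close to $\bar w$.* The matrix $Q_i-Q$ is positive semidefinite with trace at most 2. Each column of $\Xi_i$ has covariance at most $K\kappa I$. Together with (11), this gives

$$\hat\omega_i^{-1}=I+\mathbb E\,\Xi_i^TH(\hat w)^{-1}\Xi_i+O(\varepsilon_0).$$

Put $\ell_i=M_i^T(\mathbb EQ_i)M_i=\hat g_i^{-1}-\hat\omega_i^{-1}$. Apply Lemma 1 to the factors in

$$M_i^TQM_i=M_i^TQ_iM_i-M_i^TQ_iZ_i(I+Z_i^TQ_iZ_i)^{-1}Z_i^TQ_iM_i .$$

With (11), we obtain $M_i^TH(\hat w)^{-1}M_i=\ell_i-\ell_i\hat g_i\ell_i+O(\varepsilon_0)$. The definition of $\ell_i$ gives the identity $\hat\omega_i-\hat\omega_i(\ell_i-\ell_i\hat g_i\ell_i)\hat\omega_i=\hat g_i$. By (7),

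$$\hat g_i=\big(\hat\omega_i^{-1}+M_i^TH_i(\hat w)^{-1}M_i\big)^{-1}+O(\varepsilon_0).$$

Thus $\operatorname{dist}(\hat w,\Psi(\hat w))\le\varepsilon_0$, and Lemma 3 gives $\operatorname{dist}(\hat w,\bar w)\le\varepsilon_0$. Replacing $\hat w$ by $\bar w$ changes $H$ by a factor $1\pm\varepsilon_0$, and does the same to $\mathcal L_w$ when $\mathcal L_0\ge0$. ∎

### A.4 Proof of Theorem 1, Test Error

Take $\mathcal L_0(W)=\operatorname{Tr}(W\Lambda W^T)$. Write $\mathcal R(W)=\|Y_*-WZ_*\|_F^2$, where $Z_*$ and $Y_*$ are the Hilbert–Schmidt operators on $L^2$ of the test law given by $z_*$ and $y_*$. We may assume $\Sigma_{tst}=Z_*Z_*^T\ne0$.

Differentiating a resolvent approximation is a familiar device [6]. We use it with two perturbations.

- **(S) Extra samples.** Add $t\mathcal R$ to $\mathcal L_0$, and let $f(t)=1+\min(\mathcal L+t\mathcal R)$. Put $X=\|B^*\|$.
- **(F) Extra features.** For $t\le1$, use the stacked features $(Z_i;\sqrt t\,Y_i)$, zero targets, and the penalty $\Lambda\oplus I$. Let $f(t)$ be the trace of the resulting resolvent against the second moment of $(z_*;\sqrt t\,y_*)$. Put $X=1+\|F^*\|$.

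Both satisfy (4). Let $W$ be the unperturbed minimizer and $D=Y_*-WZ_*$. The Woodbury and Schur complement formulas give

$$
f(t)=\begin{cases}1+\operatorname{Tr}F+t\operatorname{Tr}\big[D(I+tZ_*^TQZ_*)^{-1}D^T\big]&\text{in (S)},\\[3pt]
\operatorname{Tr}(Z_*^TQZ_*)+t\operatorname{Tr}\big[D^T(I+tF)^{-1}D\big]&\text{in (F)}.\end{cases}\tag{12}
$$

In both cases $f'(0)=\mathcal R(W)$.

To describe the deterministic counterparts, let $G(w)=(\Lambda\oplus0)+\tilde{\mathcal A}(w)$, where $\tilde{\mathcal A}$ is $\mathcal A$ built from the stacks $(Z_i;Y_i)$. Then $G_{11}=H(w)$. Set

$$W(w)=G_{21}G_{11}^{-1},\qquad F(w)=G_{22}-G_{21}G_{11}^{-1}G_{12}.$$

The matrix $W(w)$ minimizes $\mathcal L_w$, with value $\operatorname{Tr}F(w)$. Put $\bar W=W(\bar w)$ and $\bar F=F(\bar w)$. For $0\preceq w\preceq I$, we have $W(w)W(w)^T\preceq F(w)\preceq F^*$, because Schur complements preserve order. We also have $\bar H\succeq H^*/K$ and $H_i(\bar w)\succeq\bar H/K$.

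Let $\Psi_t$ be the perturbed map and $\bar w(t)$ its fixed point. Define $\bar f(t)$ by (12), replacing $Q,W,F$ by $H(w)^{-1},W(w),F(w)$ at $w=\bar w(t)$. Lemma 4 says that for each fixed admissible $t\ge0$, with high probability,

$$
f(t)=(1\pm\varepsilon_0)\bar f(t). \tag{13}
$$

**Lemma 5.** *For both perturbations there is $t_0=1/(PX)$ such that $\bar w$ and $\bar f$ extend holomorphically to $|t|<t_0$. Choose (S) if the first term attains the minimum in $\rho_\Lambda$, and (F) otherwise. For that choice, $|\bar f(t)|\le Pt_0(\mathcal R(\bar W)+\rho_\Lambda)$ on the disc.*

*Proof.* As in [12], we look for an invariant complex domain. Let $\theta=1/(8K)$, and consider complex symmetric weights

$$w_j=\bar w_j^{1/2}(I+\zeta_j)\bar w_j^{1/2},\qquad\|\zeta_j\|\le\theta .$$

The block triangular congruence that replaces $Y$ by $Y-\bar WZ$ takes $G(\bar w)$ to $G_0=\bar H\oplus\bar F$. By Cauchy–Schwarz, it takes $G(w)$ to $G_0^{1/2}(I+E)G_0^{1/2}$ with $\|E\|\le\theta$. Block elimination gives

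$$
\begin{gathered}
H(w)^{-1}=\bar Q^{1/2}(I+E_1)\bar Q^{1/2},\\
W(w)=\bar W+\bar F^{1/2}E_2\bar Q^{1/2},\qquad F(w)=\bar F^{1/2}E_3\bar F^{1/2},
\end{gathered}\tag{14}
$$

where $\|E_1\|\le\theta/(1-\theta)$, $\|E_2\|\le1$ and $\|E_3\|\le2$. The same holds when the component $\omega_i$ is set to zero in both $w$ and $\bar w$.

For $|t|X\le1/P$, the perturbation changes each $S_j(w)$ by at most $P|t|X$. In (S), this follows from (14) and $\Sigma_{tst}\preceq K^2XH_i(\bar w)$. In (F), the change consists of one or two terms $t\,\mathbb E[R^T(I+tF(w))^{-1}R]$. Here $R$ is either the centered part of $Y_i-W(w)Z_i$, or its mean in the system with $\omega_i$ set to zero. By (14), $\|F(w)\|\le2X$ and $\|W(w)\|^2\le4X$, which gives the bound.

Write $\Psi_t(w)_j=\bar w_j^{1/2}(I+\Delta_j)^{-1}\bar w_j^{1/2}$. The fixed point equation gives

$$\bar w_j^{1/2}S_j(\bar w)\bar w_j^{1/2}=I-\bar w_j\preceq(1-1/K)I .$$

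By (14) and Cauchy–Schwarz, for a suitable $t_0$ and $|t|<t_0$,

$$\|\Delta_j\|\le\Big(1-\frac1K\Big)\frac\theta{1-\theta}+P|t|X\le\theta\Big(1-\frac3{4K}\Big).$$

Hence $\|(I+\Delta_j)^{-1}-I\|\le\theta$, and the domain is invariant. The iterates $\Psi_t^n(\bar w)$ are therefore holomorphic in $t$ and uniformly bounded. They converge for $t\in[0,t_0)$ by Lemma 3, so Vitali's theorem gives the extension.

Finally, (14) gives $\|Y_*-W(w)Z_*\|_F^2\le2\mathcal R(\bar W)+2K\rho_\Lambda$. The terms of $\bar f$ without an explicit factor $t$ are bounded by $2(1+\operatorname{Tr}F^*)$ in (S) and by $2K\operatorname{Tr}B^*$ in (F). For the chosen perturbation, this is at most $P\rho_\Lambda/X$. ∎

**The derivative.** Give tuples the trace inner product. The adjoint of $\mathcal A$ is

$$\mathcal A^*(U)=\big(M_i^TUM_i,\ \mathbb E\,\Xi_i^TU\Xi_i\big)_i .$$

By (7), the fixed point equation reads $w=\Gamma(\mathcal A^*(H(w)^{-1}))$, where $\Gamma$ acts on each sample by

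$$\Gamma(b,v)=(\omega,\ \omega-\omega b\omega),\qquad\omega=(I+v)^{-1}.$$

The map $\Gamma$ is the gradient of $\operatorname{Tr}[b(I+v)^{-1}]+\log\det(I+v)$. Its negative derivative at the fixed point, which we call $\mathcal K$, is therefore self-adjoint. Explicitly, $\mathcal K(\dot b,\dot v)=(\alpha,\gamma)$ with

$$\alpha=\omega\dot v\omega,\qquad\gamma=\alpha-\alpha b\omega-\omega b\alpha+\omega\dot b\omega .$$

Let $R_i=Y_i-\bar WZ_i$ and $\mathbf e=\big((\mathbb ER_i)^T\mathbb ER_i,\ \mathbb E\tilde R_i^T\tilde R_i\big)_i$. In (F), the argument of $\Gamma$ gains the term $t\mathbf e+O(t^2)$. Differentiating shows that $\mathbf a=-\bar w'(0)$ solves

$$
\mathbf a=\mathcal K(\mathbf e+\mathcal A^*V),\qquad V=\bar Q\,\mathcal A(\mathbf a)\,\bar Q. \tag{15}
$$

For $r=1$ this is (3). Since $\Psi_t\preceq\Psi$ and both maps preserve order, $\bar w(t)\preceq\bar w$ for $t\ge0$. Hence $\mathbf a\succeq0$ and $V\succeq0$. By (12), in case (F),

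$$\bar f'(0)=\mathcal R(\bar W)+\operatorname{Tr}(\Sigma_{tst}V)=:\bar{\mathcal R}.$$

In (S), differentiation gives $\bar w'(0)=\mathcal K\mathcal A^*U$, where $U=\bar Q(\Sigma_{tst}+\mathcal A\bar w'(0))\bar Q$. It also gives $\bar f'(0)=\mathcal R(\bar W)+\langle\mathbf e,\bar w'(0)\rangle$. For every solution of (15), self-adjointness of $\mathcal K$ yields

$$
\operatorname{Tr}(\Sigma_{tst}V)=\langle\mathcal A^*U,\ \mathcal K(\mathbf e+\mathcal A^*V)\rangle-\langle\mathcal K\mathcal A^*U,\ \mathcal A^*V\rangle=\langle\bar w'(0),\mathbf e\rangle .
$$

So $\bar f'(0)=\bar{\mathcal R}$ in (S) as well. This identity holds for every choice of $\Sigma_{tst}$, so it also proves that (15) has only one solution. None of these deterministic facts requires $\kappa$ to be small.

**Conclusion.** Use the perturbation chosen in Lemma 5, and let $n_0=\lceil L\rceil$. Work on the event where (6) holds, and where (13) holds at $0$ and at the $n_0+1$ Chebyshev nodes of $[0,t_0/4]$. We take $t_0=1/(PX)$ small enough that (6) and (12) give $|f(t)|\le f(0)+2t_0\mathcal R(W)$ on the disc.

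Then $f-\bar f$ is holomorphic on the disc and bounded there by

$$A=Pt_0\big(\mathcal R(W)+\bar{\mathcal R}+\rho_\Lambda\big).$$

At the nodes it is bounded by $\varepsilon_0A$. Its Taylor polynomial $T$ of degree $n_0$ differs from it by at most $4^{-n_0}A\le\sqrt\kappa A$ on $[0,t_0/4]$.

Chebyshev interpolation has Lebesgue constant $O(\log(n_0+2))$, so $|T|\le\varepsilon_0A$ on that interval. Markov's inequality for polynomials gives $|T'(0)|\le8n_0^2\varepsilon_0A/t_0$. Therefore

$$
|\mathcal R(W)-\bar{\mathcal R}|\le\varepsilon_0\big(\mathcal R(W)+\bar{\mathcal R}+\rho_\Lambda\big). \tag{16}
$$

Either risk on the right can be absorbed into the left side. For $r=1$ and ridge $\lambda\le1$, we have $\rho_\Lambda\le\rho/\lambda$. This proves Theorem 1. ∎

### A.5 Proof of Proposition 1, Size of the Shift Coefficient

We return to the original scaling. Replacing $W^*$ by any other matrix increases $F^*$ in the semidefinite order. The choice $W=0$ gives $\operatorname{Tr}F^*\le N$.

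In case 1, $N\Sigma_{tst}\preceq H^*$, so $\|B^*\|\le1/N$.

In case 2, let $\Sigma(x)$ be the second moment of the noisy feature at the clean point $x$. Apply Lemma 2 to the $n$ independent operators $\Sigma(x)^{1/2}$, with $R=1$. This gives $n\Sigma_{tst}\preceq CL\,H^*$, so $\rho\le CL(1+N)/n$.

In case 3, $\operatorname{Tr}B^*\le1$ and $\mathbb Ea_ia_i^T\preceq\kappa I$. Bound $F^*$ using $W=0$ for the first target and $W=\beta^TW_0$ for the second. ∎

### A.6 Proof of Theorem 2, Minimum-Norm Denoisers

For a function $\varphi$, put $W_\varphi=YZ^T\varphi(ZZ^T)$. We have the factorization

$$W_\varphi Z_*=\big[Y(I+Z^TZ)^{-1/2}\big]\,\big[Z^T(I+ZZ^T)\varphi(ZZ^T)\big]\,\big[(I+ZZ^T)^{-1/2}Z_*\big].$$

At ridge 1, $F=Y(I+Z^TZ)^{-1}Y^T$, so (6) controls both outer factors. Use the Frobenius norm for one of them and the operator norm for the other. On the event (6), for all $\varphi$,

$$
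\|W_\varphi Z_*\|_F\le(2L)^C\sqrt\rho\ \max_x\sqrt x\,(1+x)\,|\varphi(x)|, \tag{17}
$$

where $x$ ranges over the nonzero eigenvalues of $ZZ^T$. The first claim follows from Theorem 1 and (17) with $\varphi(x)=1/x-1/(x+\lambda)$.

For the second claim, read $P$ at $\lambda=1$. Project away the span of all the $\mu_i$ and the top $j_0-N$ eigenvectors of $\sum_iC_i$. The projected features $\xi_i$ are centered, with covariances $C_i'$ satisfying

$$\operatorname{Tr}C_i'\ge\vartheta,\qquad\Big\|\sum_iC_i'\Big\|\le s:=2N/j_0 .$$

Let $\Xi$ have columns $\xi_i$, so that $Z^TZ\succeq\Xi^T\Xi$. By (5), each diagonal entry of $\Xi^T\Xi$ is at least $\vartheta-\varepsilon_0$ with high probability.

Bisect the index set recursively. The off-diagonal part of $\Xi^T\Xi$ is a sum of $\lceil\log_2N\rceil$ block diagonal matrices. Each has norm $\max\|\Xi_A^T\Xi_B\|$, over the sibling sets $A,B$ at its level. There are fewer than $N$ sibling pairs in all.

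Fix one pair. Lemma 2 gives $\|\Xi_A\|\le P$. For $j\in B$, the variable $\|C_j'^{1/2}\Xi_A\|_F$ is 1-Lipschitz and has second moment at most $s$. So it is at most $\sqrt s+\varepsilon_0$ with high probability.

Condition on such a $\Xi_A$. The vectors $G_j=\Xi_A^T\xi_j$, for $j\in B$, are independent. By (5), $\|G_j\|_q\le P(\sqrt s+\sqrt\kappa)$, and $\|\sum_j\mathbb EG_jG_j^T\|\le Ps$. Lemma 2 now gives $\|\Xi_A^T\Xi_B\|\le P(\sqrt s+\sqrt\kappa)$. Summing over levels finishes the proof. ∎

### A.7 Proof of Theorem 3, Gradient Flow

We approximate the flow by a combination of ridge estimators, using the equally spaced poles of Gaver's inversion formula [8].

For an integer $J$ and $J<l\le2J$, put $\nu_l=l\sum_{j=J+1}^{2J}1/j$. Then $1\le\nu_l\le2J$, $\sum_l\nu_l^{-1}=1$ and $\sum_l\nu_l^{-2}\le2/J$. Let $\Pi(u)=\prod_l(1+u/\nu_l)$ and $\theta=1/50$. Let $T$ be the Taylor polynomial at zero of $e^{-u}\Pi(u)$, of degree $n_1=\lceil8\theta^2J\rceil$. Define

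$$c_l=T(-\nu_l)\prod_{J<j\le2J,\ j\ne l}\frac j{j-l}.$$

**Lemma 6.** *For all large $J$, we have $\sum_lc_l=1$, $\sum_l|c_l|\le e^{CJ}$, and*

$$\sup_{u>0}\ \frac{1+u}{\sqrt u}\,\Big|e^{-u}-\sum_l\frac{c_l\nu_l}{u+\nu_l}\Big|\le Ce^{-cJ}.$$

*Proof.* The sum in the display is the partial fraction expansion of $T/\Pi$. Its value at zero gives $\sum_lc_l=1$.

For complex $v$, $|(1+v)e^{-v}|\le e^{|v|^2/2}$. Hence $|e^{-u}\Pi(u)|\le e^{|u|^2/J}$. By Cauchy's estimate, the $j$th Taylor coefficient is at most $e^{4\theta^2J}(2\theta J)^{-j}$ in modulus.

For $0<u\le\theta J$, the Taylor remainder is therefore at most

$$e^{4\theta^2J}2^{-n_1}\frac u{\theta J}\le e^{-\theta^2J}\frac u{\theta J}.$$

Since $\Pi\ge1$, the claimed bound holds in this range.

For $|u|\ge\theta J$, we have $|T(u)|\le2e^{4\theta^2J}(|u|/\theta J)^{n_1}$. For real $u\ge\theta J$, we have $\Pi(u)\ge(1+u/2J)^J$, and the function $u^{n_1+1}(1+u/2J)^{-J}$ is decreasing. So

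$$(1+u)\frac{|T(u)|}{\Pi(u)}\le4\theta J\,e^{4\theta^2J}(1+\theta/2)^{-J}\le Ce^{-cJ}.$$

The same bound holds for $(1+u)e^{-u}$ in this range.

Finally, $|T(-\nu_l)|\le e^{CJ}$, and the product in $c_l$ has modulus $\binom{2J}J\frac Jl\binom{J-1}{l-J-1}\le8^J$. ∎

Set $\lambda=1/\tau$ and $J=\lfloor c_1\log(1/\kappa)\rfloor\le L$, where $c_1$ is a small universal constant. The hypothesis $\varepsilon'\le1$ ensures that $J$ is large.

For $s,s'\in[\lambda,2J\lambda]$, apply A.4 with

$$Z_i=z_i\oplus z_i,\qquad Y_i=(y_i,y_i),\qquad\Lambda=sI\oplus s'I,$$

and with test feature $(z_*;z_*)/2$. The minimizer is $(W_s,W_{s'})$, its test error is $\mathcal R((W_s+W_{s'})/2)$, and $\rho_\Lambda\le P\rho$.

By uniqueness, the weights are diagonal and consist of the two scalar solutions. System (15) then separates into its diagonal entries, which give (3) at $s$ and $s'$, and its off-diagonal entries, which give the system for $V_{s,s'}$. That system therefore has a unique solution. The prediction for the averaged estimator is $(\bar{\mathcal R}_{s,s}+2\bar{\mathcal R}_{s,s'}+\bar{\mathcal R}_{s',s'})/4$.

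By (17) and Theorem 1, the test errors of $W_s$, $W_{s'}$ and $W(\tau)$ are at most $P(\bar{\mathcal R}_\lambda+\rho)$. Polarizing (16) gives

$$
\big|\mathbb E_*\langle y_*-W_sz_*,\ y_*-W_{s'}z_*\rangle-\bar{\mathcal R}_{s,s'}\big|\le\varepsilon_0(\bar{\mathcal R}_\lambda+\rho).
$$

Let $\widetilde W=\sum_lc_lW_{\nu_l/\tau}$. Since $\sum_lc_l=1$, the error $\mathcal R(\widetilde W)$ differs from the double sum in Theorem 3 by at most $e^{CJ}\varepsilon_0(\bar{\mathcal R}_\lambda+\rho)$.

The flow is $W_\varphi$ with $\varphi(x)=(1-e^{-\tau x})/x$. Lemma 6 with $u=\tau x$, together with (17), gives

$$\|(W(\tau)-\widetilde W)Z_*\|_F\le Pe^{-cJ}\sqrt\rho .$$

The total error is thus at most $P(e^{CJ}\sqrt\kappa+e^{-cJ})(\bar{\mathcal R}_\lambda+\rho)$. Choosing $c_1$ small proves the theorem. ∎

### A.8 Proof of Theorem 4, The Peak

Constants here depend only on $c_0$. Copies of a point have equal weights, so $h_i\le1/m\le1/2$ and $g_i\asymp\omega_i$. Put $g=\frac1N\sum_ig_i$ and $\chi=\frac1p\operatorname{Tr}\bar Q$.

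The matrix $\bar Q^{-1}$ is the sum of a matrix comparable to $(\lambda+g)I$ and a positive semidefinite matrix of rank at most $(1-c_0)p$. Hence $\chi\asymp1/(\lambda+g)$ and $\frac1p\operatorname{Tr}\bar Q^2\asymp\chi^2$. By (1),

$$g_i\asymp\omega_i\asymp g\asymp\lambda+g\asymp1/\chi .$$

System (1) also gives $h_i+g_i\operatorname{Tr}C_i\bar Q=1-g_i$. Expanding $\operatorname{Tr}(\bar Q^{-1}\bar Q)=p$, we find

$$g-(p/N)\lambda\chi=1-p/N .$$

The two positive terms on the left have product of order $\lambda$. Their sum therefore satisfies

$$
g+\lambda/g\asymp|1-p/N|+\sqrt\lambda. \tag{18}
$$

Next, compute $\operatorname{Tr}(\bar Q^{-1}V)$ in two ways:

$$
\lambda\operatorname{Tr}V+\sum_i\big(\omega_i\mu_i^TV\mu_i+g_i\operatorname{Tr}C_iV\big)=\sum_i\frac{h_i\alpha_i+(1-\omega_i)\gamma_i}{\omega_i}. \tag{19}
$$

Using (3) to eliminate $\mu_i^TV\mu_i$ and $\operatorname{Tr}C_iV$ gives

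$$
\lambda\operatorname{Tr}V+\sum_i\gamma_i=\sum_i\big(\omega_ib_i(\bar W)+g_iv_i(\bar W)\big)\asymp gN\,\mathcal R_{trn}(\bar W). \tag{20}
$$

We claim that $\sum_i\gamma_i\asymp g^2\operatorname{Tr}V$. In one direction,

$$\operatorname{Tr}V\ge\sum_i\gamma_i\operatorname{Tr}(C_i\bar Q^2)\gtrsim g^{-2}\sum_i\gamma_i .$$

In the other, $\omega_i^2\mu_i^TV\mu_i\ge h_i^2\alpha_i$. So $\gamma_i\ge(1-h_i)^2\alpha_i\ge\alpha_i/4\gtrsim g^2\operatorname{Tr}V/p$.

Substituting into (20) and using (18),

$$\frac{\operatorname{Tr}V}p\asymp\frac{\mathcal R_{trn}(\bar W)}{|1-p/N|+\sqrt\lambda}.$$

This gives the lower bound. For the upper bound, (19) gives

$$N\operatorname{Tr}(\Sigma_{trn}V)\lesssim g^{-2}\sum_i(\alpha_i+\gamma_i)\lesssim\operatorname{Tr}V .$$

Finally, suppose the targets do not depend on the noise. Then $\|W\|_F^2\lesssim N\mathcal R_{trn}(W)$ for every $W$. Since $\lambda\lesssim g$, the objective (2) is comparable to $gN\mathcal R_{trn}(W)$, which proves the last claim. The same inequality gives $\operatorname{Tr}F^*\lesssim N\min\mathcal R_{trn}$, as used in Section 4. ∎

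### A.9 Two Examples

Let the noise be $\mathcal N(0,\eta^2I/d)$ with $\eta>0$ fixed. In both examples, translating the input acts on the features by an orthogonal map. The spectrum of $C_i$ is therefore independent of $x_i$, and we may take $x_i=0$.

**Gaussian kernel.** For the kernel $e^{-|u-u'|^2/2}$, the second moment of the feature is a tensor product of $d$ operators with eigenvalues $(1-b)b^j$, $j\ge0$, where $b\sim\eta^2/d$ [19, Section 4.3.1]. For fixed $l$, the eigenvalues of total degree $l$ are $O(d^{-l})$, and their sum tends to $e^{-\eta^2}\eta^{2l}/l!$. Centering is a rank-one change. So the condition of Theorem 2 holds for $j_0\le d^{l-1}$ and large $d$, with $\vartheta$ equal to half this limit.

**Random Fourier features.** Let $\phi(u)=\sqrt{2/p}\,(\cos\Theta u;\ \sin\Theta u)$, where $\Theta$ is a standard Gaussian matrix of size $(p/2)\times d$ and $p\asymp d$. Put $G=\eta^2\Theta\Theta^T/d$. With probability tending to one, $\phi$ is $O(1)$-Lipschitz and $G_{jl}=\eta^2\mathbf 1_{j=l}+O(\sqrt{\log d/d})$ for all $j,l$.

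The Poincaré inequality then gives $\|C_i\|=O(1/p)$. For the lower bound, let $D=\operatorname{diag}(e^{-G_{jj}/2})$. The covariance is block diagonal, with blocks $\frac2pD(\cosh G-1)D$ and $\frac2pD(\sinh G)D$, where the functions act entrywise. By the Schur product theorem, the middle factors dominate $G^{\circ4}/24$ and $G^{\circ3}/6$. These entrywise powers have diagonal entries bounded below and absolute off-diagonal row sums tending to zero. Hence $C_i\succeq c_0I/p$ for a constant $c_0>0$.
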